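# TRANSFERRING AVERAGE CASE BOUNDS TO WORST CASE PREDICTION UNDER LOG LOSS ON FINITE ALPHABETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential prediction under logarithmic loss on a finite alphabet, with side information and an arbitrary family of experts. Suppose that the risk of some strategies is known when the side information is any fixed sequence and the outcomes are drawn from one of the experts. We show that there is another strategy whose regret against each expert, on every sequence, is bounded in terms of a discounted sum of the risks for that same expert at longer horizons. Consequently, a risk bound which is at least one and increases with the horizon no faster than a fixed power below $1/2$ is also a regret bound, up to a constant factor. The bound may depend on the expert and on the set of contexts that occur. No entropy, smoothness or positivity condition is needed. The result fails at the exponent $1/2$ and for infinite alphabets.

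## 1. Introduction.

A learner who assigns probabilities to the next symbol of a sequence can be judged in two ways. In the statistical framework, the data are drawn from an unknown member of a target family, and one measures the expected excess log loss, called the *risk* or redundancy. In the individual sequence framework, the members of the family are regarded as experts, and one measures the excess loss on the worst sequence, called the *regret*. A bound on the regret is always a bound on the risk. Risk bounds are much easier to obtain: for a Bayes mixture it is enough to know how much prior mass lies near the true distribution [2].

For smooth parametric families, the two minimax values agree to first order [3, 4]. Opper and Haussler [1] found that they also have the same growth exponent for certain smoothness classes of densities, and asked how general this phenomenon is. Their entropy bound has since been refined, and extended to experts with memory and side information [5, 6, 7, 8, 10]. The closest result to ours is that of Jia, Polyanskiy and Rakhlin [9]. They bound the minimax regret on a finite alphabet by a sequential entropy of the square roots of the probabilities. They also give a matching lower bound for binary outcomes when this entropy grows polynomially with exponent at most two. Both bounds hold up to logarithmic factors. Rates of this kind were obtained earlier for square loss [11]. For Gaussian location families without side information, Mourtada [12] determined both minimax values up to constants.

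In these works each minimax value is computed from the geometry of the family. Here we compare the two frameworks directly, for any family on a finite alphabet, and for each expert separately. We start from arbitrary strategies whose risks are known for all fixed sequences of side information, and obtain a strategy with a corresponding guarantee on every sequence. If the risk bounds grow no faster than a fixed power below $1/2$, only a constant factor is lost. In particular, adaptive bounds and prior mass bounds of this growth carry over to individual sequences. We also find the largest possible growth of the minimax regret for each larger exponent of the risk. For finite alphabets with side information, this answers the question of [1]. For general families of bounded densities, we show that the answer is negative.

The proof draws on several known ideas. Running a learner on data generated by the comparator goes back to the reduction of agnostic to realizable online classification [15]. Hiding an observation among decoys is the device of noise contrastive estimation [16]. Our sum over scales is a sequential form of the chaining of mutual information [17, 18]. Sequential chaining without logarithmic losses was developed for Rademacher averages in [14], and regret bounds depending on the comparator and the data were studied through duality in [13]. The main new step is a sampling scheme which handles arbitrarily small probabilities with a number of samples that is linear in the horizon.

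## 2. Notation.

Let $Y$ be a finite alphabet with $A$ symbols. Let $X$ be any set, whose elements we call *contexts*, and let $\Theta$ be any set of experts. For each $\theta\in\Theta$ and $x\in X$, let $p_\theta(\cdot|x)$ be a probability distribution on $Y$. Probabilities equal to zero are allowed. We write $y^n=y_1,\dots,y_n$ and
$$p_\theta(y^n|x^n)=\prod_{t=1}^n p_\theta(y_t|x_t).$$
Logarithms are natural, and
$$\phi(s)=s\log s-s+1\ge 0 .$$
The KL-divergence of two distributions on $Y$ is $D(p\|q)=\sum_y q(y)\phi(p(y)/q(y))$, with the usual conventions when $q(y)=0$.

## 3. A prediction game with side information.

At time $t$ the learner sees $x_t$, announces a distribution $q(\cdot|x^t,y^{t-1})$, and then sees $y_t$. Such a rule for $t=1,\dots,n$ is a *strategy for horizon $n$*, and $q(y^n|x^n)$ denotes the product of its predictions. A mixture of these products is again a strategy. The regret against the expert $\theta$ is
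$$R(q,\theta,x^n,y^n)=\log\frac{p_\theta(y^n|x^n)}{q(y^n|x^n)},$$
which is taken to be $-\infty$ if the numerator vanishes. The risk at $\theta$ on a set $S\subseteq X$ is
$$C(q,\theta,S)=\sup_{x^n\in S^n}\ \sum_{y^n}p_\theta(y^n|x^n)\,R(q,\theta,x^n,y^n).$$
Thus the contexts are fixed in advance and revealed one at a time, and the outcomes are drawn from $p_\theta$. By the chain rule, the sum equals the expected total divergence between $p_\theta(\cdot|x_t)$ and the predictions. The two minimax values are
$$R_n=\inf_q\sup_{\theta,x^n,y^n}R(q,\theta,x^n,y^n),\qquad C_n=\inf_q\sup_\theta C(q,\theta,X).$$
Clearly $C_n\le R_n\le n\log A$. Restarting a strategy shows that $C_{jn}\le jC_n$.

Experts with memory are included by taking the history as the context. The risk then refers to arbitrary lists of histories, and not only to the histories that the expert itself would produce.

We need a version of Shtarkov's solution [19] of the worst case game. It was extended to side information in [8], and we add a constraint on the comparator.

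DEFINITION 1. *Let $\mathcal A$ be a set of pairs $(\theta,x^n)$. A* scenario *for $\mathcal A$ consists of functions $x_t=x_t(y^{t-1})$ and a random pair $(\theta,y^n)$ with finitely many values, such that $(\theta,x^n)\in\mathcal A$ and $p_\theta(y^n|x^n)>0$ almost surely. If $\mu$ is the law of $y^n$, the* value *of the scenario is*
$$V=\mathbb E\log\frac{p_\theta(y^n|x^n)}{\mu(y^n)}.$$

LEMMA 1. *If every scenario for $\mathcal A$ has value at most $b$, then some strategy has regret at most $b$ for all $(\theta,x^n)\in\mathcal A$ and all $y^n$.*

Proof: Let $U_n(x^n,y^n)$ be the supremum of $p_\theta(y^n|x^n)$ over those $\theta$ with $(\theta,x^n)\in\mathcal A$, or zero if there are none. Define backwards $U_{t-1}=\sup_{x_t}\sum_{y_t}U_t$. Predict $y_t$ with probability proportional to $U_t$, and arbitrarily if all these numbers vanish. Then $U_t\le U_{t-1}\,q(y_t|x^t,y^{t-1})$, so $U_n\le U_0\,q(y^n|x^n)$.

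It remains to show that $U_0\le e^b$, and we may assume $U_0>0$. Choosing near maximizers gives functions $x_t(y^{t-1})$ and $\theta(y^n)$ for which
$$Z=\sum_{y^n:\,U_n>0}p_{\theta(y^n)}(y^n|x^n)$$
is as close to $U_0$ as we like. Dividing the terms by $Z$ defines a scenario of value $\log Z$. □

## 4. Upper Bound on the Regret.

THEOREM 1. *Consider any family of experts on an alphabet of $A$ symbols. Let $0<\epsilon\le1$, and let $n\ge1$, $\kappa\ge0$ and $N\ge 2^{43}An\epsilon^{-6}$ be integers. For $k=0,\dots,\kappa$, let $q_k$ be any strategy for horizon $4^kN$, and set*
$$c_k(\theta,S)=C(q_k,\theta,S),\qquad \Sigma(\theta,S)=\sum_{k=0}^{\kappa}2^{-k}c_k(\theta,S)+2^{-\kappa}n .$$
*Then there is a strategy $\hat q$ for horizon $n$ such that for all $\theta$, $x^n$ and $y^n$, with $S=\{x_1,\dots,x_n\}$,*
$$R(\hat q,\theta,x^n,y^n)\le c_0(\theta,S)+\epsilon\,\Sigma(\theta,S)+\log\frac{100}{\epsilon}. \tag{1}$$
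*Moreover,*
$$R_n\le C_N+\epsilon\Big(\sum_{k=0}^{\kappa}2^{-k}C_{4^kN}+2^{-\kappa}n\Big). \tag{2}$$

For $\kappa=\lceil\log_2n\rceil$, the term $2^{-\kappa}n$ is at most one. We have not tried to optimize the constants. Before giving the proof, we state two consequences.

DEFINITION 2. *A sequence $(b_n)$ has* growth $(M,\beta)$ *if $b_{n'}\le M(n'/n)^\beta b_n$ for all $n'\ge n\ge 1$.*

COROLLARY 1. *Let $0\le\beta<1/2$. Let $b_n(\theta,S)\ge1$ be nondecreasing in the finite set $S$, and have growth $(M,\beta)$ for every $\theta$ and $S$. Suppose that for each horizon $n$ some strategy has risk at most $b_n(\theta,S)$ for all $\theta$ and $S$. Then for each $n$ some strategy has regret at most*
$$K\,b_n(\theta,\{x_1,\dots,x_n\})$$
*for all $\theta$, $x^n$ and $y^n$, where $K$ depends only on $A$, $M$ and $\beta$. Conversely, every regret bound of this form is a risk bound.*

COROLLARY 2. *Consider any family on an alphabet of $A$ symbols.*

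*(a) If either $(C_n)$ or $(R_n)$ has growth $(M,\beta)$ with $0\le\beta<1/2$, then $C_n\le R_n\le KC_n$ for all $n$, where $K$ depends only on $A$, $M$ and $\beta$.*

*(b) If $C_n=O(n^\beta)$ with $0<\beta<1$, then*
$$R_n=\begin{cases}O(n^\beta),&\beta<1/2,\\ O(\sqrt n\log n),&\beta=1/2,\\ O(n^{(3\beta-1)/(2\beta)}),&\beta>1/2.\end{cases}$$

All of these statements will be deduced from the next lemma.

LEMMA 2. *Let $0<\eta\le1/2$, and let $m\ge1$ and $N\ge2052\,Amn\eta^{-4}$ be integers. Define $c_k$ and $\Sigma$ as in Theorem 1, and put*
$$B(\theta,S)=c_0(\theta,S)+\frac{24}{\sqrt m}\,\Sigma(\theta,S).$$
*For every $b>0$ there is a strategy for horizon $n$ whose regret is at most $\frac{1+\eta}{1-\eta}\,b$ whenever $B(\theta,\{x_1,\dots,x_n\})\le b$.*

By Lemma 1, it suffices to bound the value $V$ of a scenario in which $B\le b$ almost surely. Fix such a scenario, and let $v_t(\cdot)=\mu(\cdot|y^{t-1})$.

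We will hide each outcome $y_t$ among decoys drawn from $v_t$. The strategies $q_k$ receive fresh samples from $p_\theta$ and are used to estimate the likelihood ratio $p_\theta/v_t$ at each of these symbols. Small risk forces the estimates to be accurate. It also limits how well they can distinguish $y_t$ from the decoys. Together, these two facts bound $V$.

**The candidates.** Set
$$\alpha=1-\eta,\qquad \delta=\eta/8,\qquad L=256/\eta^2,\qquad G(u)=Lu^\alpha,\qquad m_k=4^km .$$
Note that $G(\delta)\ge L\delta=32/\eta>1$. Let $\bar u$ be the largest of the finitely many numbers $1/v_t(y)$ with $v_t(y)>0$.

A *mark* consists of a type and a threshold $\xi\in[\delta,\bar u]$. There is one *real* mark, and all other marks are *decoy* marks. One of the decoy marks is called the *twin*. The real mark and the twin both have threshold $\delta$. Let $\Lambda$ be a measure on the marks such that

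- the real mark and the twin each have mass one;
- for $\delta\le u\le\bar u$, the decoy marks with $\xi\le u$, including the twin, have total mass $G(u)$.

In round $t=1,\dots,n$, draw marks from the normalized measure $\Lambda$, independently of each other and of the scenario, until the real mark appears. Attach a symbol $z$ to each mark. For the real mark $z=y_t$, and for a decoy $z$ is a fresh draw from $v_t$. A mark together with its symbol is a *candidate*. For a candidate of round $t$, write
$$f=p_\theta(z|x_t),\qquad v=v_t(z),\qquad \rho=f/v,\qquad r=\max(\rho,\delta).$$

**The estimates.** For each level $k=0,\dots,\kappa$ there is a learner who runs $q_k$ and restarts it after every $4^kN$ samples. The candidates are processed in order. For each candidate and level, draw a new infinite i.i.d. sequence from $p_\theta(\cdot|x_t)$. If $v\xi\le1$, its first $\lceil m_k/(v\xi)\rceil$ terms are *shown* to learner $k$, each with context $x_t$. Otherwise no term is shown. Only the shown samples change the state of the learner.

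For $s\in(j-1,j]$, let $h(s)$ be the probability that learner $k$ would assign to $z$ at the $j$th term, if he were given the whole sequence. Define
$$\tau=\min\Big(\inf\Big\{s:\int_0^sh\ge m_k\Big\},\ \frac{m_k}{v\delta}\Big),\qquad u_k=\frac{m_k}{v\tau}.$$
The number $u_k$ is the estimate of $r$ at level $k$. Since $h\le1$, we have $\delta\le u_k\le1/v\le\bar u$.

The definition of $u_k$ does not involve the candidate's own threshold. If $\xi\le u_k$, then $v\xi\le1$ and at least $\lceil\tau\rceil$ terms are shown. The event $\xi\le u_k$ is the same as $\tau\le m_k/(v\xi)$. Hence the marks, the symbols and the shown samples determine whether this event occurs and, if it does, the value of $u_k$.

Let $J_k$ be the expected total divergence between $p_\theta$ and the predictions of learner $k$, summed over all samples shown to him.

LEMMA 3. *There is a random variable $T\ge0$ with $\mathbb ET\le\eta N$ such that, for every $k$ and with $S=\{x_1,\dots,x_n\}$,*
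$$J_k\le\mathbb E\big[c_k(\theta,S)(1+T/N)\big].$$

Proof: Let $T$ be the sum of $2m/(v\xi)$ over all candidates. Learner $k$ sees at most $4^kT$ samples. Given $(\theta,y^n)$ and all marks and symbols, their contexts form a fixed sequence in $S$, and the samples are drawn independently from $p_\theta$. There are at most $1+T/N$ runs of $q_k$. Each run, complete or not, contributes at most $c_k(\theta,S)$.

Given the marks and $y^{t-1}$, every symbol of round $t$ has law $v_t$, so the conditional expectation of $1/v$ is at most $A$. By Wald's identity, the expected sum of $1/\xi$ over one round is
$$\int\frac{d\Lambda}{\xi}=\frac{1+G(\delta)}{\delta}+\int_\delta^{\bar u}\alpha Lu^{\alpha-2}du\le\frac1\delta+\frac{L\delta^{-\eta}}{\eta}\le\frac{1026}{\eta^3},$$
because $\delta^{-\eta}\le4$. Thus $\mathbb ET\le2052\,Amn\eta^{-3}\le\eta N$. □

For a bounded function $g$ of $(\rho,u_0,\dots,u_\kappa)$, let $\langle g\rangle_+$ be its expected sum over the real candidates, and $\langle g\rangle_-$ its expected sum over the twins. Put $\|g\|^2=\langle g^2\rangle_++\langle g^2\rangle_-$. Each round has one real candidate and, on average, one twin. Therefore
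$$\langle1\rangle_+=\langle1\rangle_-=n,\qquad \langle\log\rho\rangle_+=V,\qquad \langle\rho-1\rangle_-\le0. \tag{3}$$
Here $\rho$ takes only finitely many positive values on the real candidates. The last relation holds because $p_\theta(\cdot|x_t)$ has mass at most one on the support of $v_t$.

Given $(\theta,y^n)$, the earlier candidates and their samples, and the fact that the current candidate is a decoy, its mark is independent of its symbol and its sample sequences. Averaging over the mark gives
$$\mathbb E\sum_{\text{decoys with }\xi\le u_k}g=\langle G(u_k)\,g\rangle_- . \tag{4}$$

We first show that the estimates are accurate. Let $\Phi_k=\phi(r/u_k)$.

LEMMA 4. *For every $k$,*
$$\langle\Phi_k\rangle_++\langle G(u_k)\Phi_k\rangle_-\le J_k/m_k .$$

Proof: Consider a candidate with $\xi\le u_k$. Keep only the term of the symbol $z$ in each divergence. By convexity, the divergence accumulated on this candidate is at least
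$$\int_0^\tau h(s)\,\phi\big(f/h(s)\big)\,ds\ \ge\ \tau\bar h\,\phi(f/\bar h),\qquad \bar h=\frac1\tau\int_0^\tau h .$$
We claim that the right side is at least $m_k\Phi_k$.

If $\bar h=u_kv$, it equals $m_k\phi(\rho/u_k)$. This is at least $m_k\Phi_k$, since $u_k\ge\delta$ and $\phi$ decreases on $[0,1]$.

Otherwise $u_k=\delta$ and $\bar h<\delta v$. If $\rho\le\delta$, then $\Phi_k=0$. If $\rho>\delta$, then $\bar h<\delta v<f$, and the claim follows because $h\phi(f/h)$ decreases in $h$ for $h\le f$.

Now sum over the candidates and use (4). □

The next lemma limits what can be won by using the estimates to bet on the marks.

LEMMA 5. *Let $\mathcal K$ be a set of levels and $u=(u_k)_{k\in\mathcal K}$. Let $\psi$ be a function of the mark and of $u$ which is bounded away from zero and infinity. Suppose that $\psi=1$ unless $\xi\le\min_{k\in\mathcal K}u_k$, and that $\int(\psi-1)\,d\Lambda=0$ for every fixed $u$. Then*
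$$\mathbb E\sum_{\text{candidates}}\log\psi\le\sum_{k\in\mathcal K}J_k .$$

Proof: Let the *record* consist of all marks, all symbols, and the samples shown at the levels in $\mathcal K$. The product $\Psi$ of $\psi$ over all candidates is a function of the record. Its logarithm is integrable, because the number of candidates has finite mean.

Define a second law $\mathbb P'$ as follows. The marks are drawn as before. Every symbol of round $t$ is drawn from $v_t$, independently of its mark, and the symbol of the real candidate is declared to be $y_t$. Each sample sequence is generated from the predictions of the corresponding learner. At the end, $\theta$ is drawn from its conditional law given $y^n$.

The joint law of $\theta$, the marks and the symbols is the same as in the original construction. Given these variables, the shown samples now follow the strategies $q_k$ instead of $p_\theta$. By the chain rule, the divergence of the original law of $(\theta,\text{record})$ from its law under $\mathbb P'$ is $\sum_{k\in\mathcal K}J_k$.

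Under $\mathbb P'$, the mark of a candidate is independent of the past and of that candidate's vector $u$. The partial products of $\psi$ therefore form a positive martingale, and $\mathbb E'\Psi\le1$ by Fatou's lemma. The variational inequality for the divergence gives
$$\mathbb E\log\Psi\le\sum_{k\in\mathcal K}J_k+\log\mathbb E'\Psi\le\sum_{k\in\mathcal K}J_k. \qquad □$$

We use two bets. For the first, let $\mathcal K=\{0\}$ and $a=u_0^\alpha$, so that $G(u_0)=La$. Take $\psi=a$ at the real mark, $\psi=1-(a-1)/(La)$ at the decoy marks with $\xi\le u_0$, and $\psi=1$ elsewhere. We have $|a-1|/(La)\le1/(L\delta)\le1/2$, and $\log(1-w)\ge-w-w^2$ for $|w|\le1/2$. Hence Lemma 5 and (4) give
$$\langle\log a\rangle_+\le J_0+\Big\langle a-1+\frac{(a-1)^2}{La}\Big\rangle_- . \tag{5}$$

For the second, let $g$ be a bounded function of $(u_k)_{k\in\mathcal K}$, and let $w>0$. Take $\psi=e^{wg}/\cosh(wg)$ at the real mark, $\psi=e^{-wg}/\cosh(wg)$ at the twin, and $\psi=1$ elsewhere. Using $\log\cosh s\le s^2/2$ and optimizing over $w$, we get
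$$\langle g\rangle_+-\langle g\rangle_-\le\|g\|\Big(2\sum_{k\in\mathcal K}J_k\Big)^{1/2}. \tag{6}$$

Inequality (5) concerns the estimate $u_0$, whereas $V$ involves $\rho$. The first order error in passing from one to the other is
$$g_*=\min(r/u_0-1,\,1).$$
We control it by chaining through the finer estimates.

LEMMA 6. *We have*
$$\langle g_*\rangle_+-\langle g_*\rangle_-\le\frac{23}{\sqrt m}\Big(\sum_{k=0}^\kappa2^{-k}J_k+2^{-\kappa}n\Big).$$

Proof: Let $g_k=\min(u_k/u_0-1,1)$, so that $g_0=0$. The function $w\mapsto\min(e^w-1,1)$ is 2-Lipschitz and takes values in $[-1,1]$. Also
$$\phi(e^w)=\int_0^wse^s\,ds\ge(1-2/e)\min(1,w^2)\ge\tfrac14\min(1,w^2).$$
Hence $(g_*-g_k)^2\le16\Phi_k$. Since $G(u_k)\ge1$, Lemma 4 gives
$$\|g_*-g_k\|\le\frac{4\sqrt{J_k}}{2^k\sqrt m}.$$

The difference $g_k-g_{k-1}$ depends only on the levels $0$, $k-1$ and $k$. By (6), its contribution is at most
$$\frac{4\,(2\sqrt{J_{k-1}}+\sqrt{J_k})}{2^k\sqrt m}\sqrt{2(J_0+J_{k-1}+J_k)}\le\frac{13}{2^k\sqrt m}(J_0+J_{k-1}+J_k).$$
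The sum of these bounds over $k=1,\dots,\kappa$ is at most $20m^{-1/2}\sum_{k=0}^\kappa2^{-k}J_k$. By the Cauchy–Schwarz inequality, the remainder $g_*-g_\kappa$ contributes at most
$$\sqrt{2n}\,\|g_*-g_\kappa\|\le 3m^{-1/2}2^{-\kappa}(n+J_\kappa). \qquad □$$

The second order errors are handled by two elementary inequalities, which are proved in the appendix.

LEMMA 7. *For all $\rho\ge0$ and $u_0\ge\delta$, with $r$, $a$, $g_*$ and $\Phi_0$ as above,*
$$\log(r/u_0)\le g_*+\Phi_0, \tag{7}$$
$$a-1+\frac{(a-1)^2}{La}+\alpha g_*\le\alpha(\rho-1)+La\,\Phi_0. \tag{8}$$

Proof of Lemma 2: We use $\rho\le r$ and (7), then (5), and then (8). This gives
$$\begin{aligned}
\alpha V&\le\langle\log a\rangle_++\alpha\langle g_*\rangle_++\langle\Phi_0\rangle_+\\
&\le J_0+\alpha\langle\rho-1\rangle_-+\langle G(u_0)\Phi_0\rangle_-+\langle\Phi_0\rangle_++\alpha\big(\langle g_*\rangle_+-\langle g_*\rangle_-\big).
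\end{aligned}$$
By (3) and Lemmas 4 and 6,
$$(1-\eta)V\le J_0+\frac{24}{\sqrt m}\Big(\sum_{k=0}^\kappa2^{-k}J_k+2^{-\kappa}n\Big).$$
By Lemma 3, the right side is at most $\mathbb E[B(\theta,S)(1+T/N)]\le(1+\eta)b$. Lemma 1 completes the proof. □

Proof of Theorem 1: Take $\eta=\epsilon/32$ and $m=\lceil\eta^{-2}\rceil$. Then $N$ satisfies the condition of Lemma 2. Since $c_0\le\Sigma$,
$$(1+4\eta)B\le(1+4\eta)(c_0+24\eta\Sigma)\le c_0+\epsilon\Sigma. \tag{9}$$
For each integer $j\ge1$, Lemma 2 gives a strategy with regret at most $(1+3\eta)j$ whenever $B\le j$. Let $\hat q$ be the mixture of these strategies with weights $(e^\eta-1)e^{-\eta j}\ge\eta e^{-\eta j}$. If $B$ is finite, the component $j=\lceil B\rceil$ shows that the regret of $\hat q$ is at most
$$(1+4\eta)(B+1)+\log(1/\eta).$$
Together with (9), this proves (1).

For (2), choose the $q_k$ arbitrarily close to minimax. Then $B$ has a bound $b$ which is uniform in $\theta$ and $S$, so Lemma 2 applies without any mixture. The calculation (9) gives the result. □

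Proof of the corollaries: Take $\epsilon=1$ and $N=2^{43}An$. If $(b_n)$ has growth $(M,\beta)$ with $\beta<1/2$, then
$$\sum_{k\ge0}2^{-k}b_{4^kN}\le\frac{M(N/n)^\beta}{1-2^{2\beta-1}}\,b_n. \tag{10}$$
Corollary 1 follows from (1) with $\kappa=\lceil\log_2n\rceil$. Its converse follows by taking expectations.

If $(C_n)$ has growth $(M,\beta)$, let $\kappa\to\infty$ in (2) and use (10). If instead $(R_n)$ has this growth, apply Lemma 2 with $\eta=1/2$ and $N=2^{16}Amn$. Letting $\kappa\to\infty$ and bounding the risks in the sum by regrets, we obtain
$$R_n\le3C_N+\frac{72}{\sqrt m}\sum_{k\ge0}2^{-k}R_{4^kN}.$$
By (10), the last term is at most a constant times $m^{\beta-1/2}R_n$. Choose $m$, depending only on $A$, $M$ and $\beta$, so that it is at most $R_n/2$. Then $R_n\le6C_N\le6(N/n)C_n$. This proves Corollary 2(a).

For (b), inequality (2) bounds $R_n$ by a constant times
$$n^\beta\sum_{k\le\kappa}2^{(2\beta-1)k}+2^{-\kappa}n .$$
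Choose $2^\kappa$ within a factor of two of $n$ if $\beta\le1/2$, and of $n^{(1-\beta)/(2\beta)}$ otherwise. □

## 5. Lower Bounds.

The next result shows that the restriction to exponents below $1/2$ is necessary, and that the last two rates in Corollary 2(b) are attained.

PROPOSITION 1. *For every $1/2\le\beta<1$ there is a binary family, with probabilities in $[1/4,3/4]$, such that $C_n=O(n^\beta)$ and, for all large powers of two $n$,*
$$R_n\ge const\,\sqrt n\log n\quad(\beta=1/2),\qquad R_n\ge const\ n^{(3\beta-1)/(2\beta)}\quad(\beta>1/2).$$

Proof: Let $\gamma=(1-\beta)/(2\beta)$ and $c=(1-2^{-\gamma})/4$. Take $X=[0,1)$, $Y=\{-1,1\}$ and
$$p_\theta(y|x)=\tfrac12+y\,F_\theta(x),\qquad F_\theta(x)=c\sum_{j\ge0}2^{-\gamma j}\,\theta_{j,\lfloor2^jx\rfloor},\qquad\theta_{j,l}\in\{-1,0,1\}.$$
The terms with $j\ge i$ contribute at most $2^{-\gamma i}/4$ in absolute value. The uniform mixture of the experts for which these terms vanish therefore gives $C_n\le2^i\log3+n4^{-\gamma i}$. This is $O(n^\beta)$ when $2^i$ is of order $n^\beta$.

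Now let $n=2^J$ and $x_t=(t-1)/n$, and let the $y_t$ be independent fair signs. Every strategy has expected loss at least $n\log2$, so
$$R_n\ge\mathbb E\sup_\theta\sum_t\log\big(1+2y_tF_\theta(x_t)\big)\ge\mathbb E\sup_\theta\sum_t\big(2y_tF_\theta(x_t)-4F_\theta(x_t)^2\big).$$
For $i\le j\le J$, let $\theta_{j,l}$ be the sign of the sum of the $y_t$ with $\lfloor2^jx_t\rfloor=l$. Set the other coefficients to zero. A sum of $s$ fair signs has expected absolute value at least $\sqrt{s/2}$. Hence
$$R_n\ge c\sqrt{2n}\sum_{j=i}^J2^{(1/2-\gamma)j}-\frac n4\,4^{-\gamma i}.$$
Take $i=\lceil J/2\rceil$ if $\gamma=1/2$, and $i=J$ if $\gamma<1/2$. □

The alphabet must also be restricted. The following example lies in the setting of [1], where there is no side information, $Y$ may be continuous, and $R_n=\log\int\sup_\theta p_\theta(y^n)\,dy^n$.

PROPOSITION 2. *There is a countable family of densities on $[0,1)$, with values in $[3/4,2]$, for which $C_n\le2\log n+O(1)$ and $R_n\ge n\log(3/2)$.*

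Proof: An expert is a finite list $I_1,\dots,I_l$, where $I_i$ is a dyadic interval of length $2^{-2^i}$. If $U$ is the union of the list, its density is $(1+1_U)/(1+|U|)$. We have $|U|<1/3$, and any $n$ points are covered by some list of length $n$. This gives the bound on $R_n$.

For $n>16$, let $j$ be the least integer with $2^{2^{j+1}}\ge n$. There are at most $2^{2^{j+1}}\le n^2$ lists of length at most $j$. Truncating a longer list removes measure at most $2/n$ from $U$, and so costs divergence at most $(4\log2)/n$ per observation. The uniform mixture of the short lists gives the bound on $C_n$. □

## 6. Examples: Priors and Families of Densities.

Let $Y$ again be finite, and let $\pi$ be a prior on $\Theta$ for which the probabilities $p_\theta(y|x)$ are measurable in $\theta$. For a finite set $S$ of contexts, define
$$H_{\theta,S}(\omega)=-\log\pi\Big\{\theta':\ \max_{x\in S}D\big(p_\theta(\cdot|x)\,\|\,p_{\theta'}(\cdot|x)\big)\le\omega\Big\}.$$
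Restricting the prior to this set and using Jensen's inequality shows, as in [2], that the Bayes mixture for horizon $N$ has risk at most $N\omega+H_{\theta,S}(\omega)$. Theorem 1 turns this into a statement about individual sequences.

COROLLARY 3. *For every prior and every $n\ge3$, there is one strategy with the following properties for all $\theta$, $x^n$ and $y^n$, where $S=\{x_1,\dots,x_n\}$.*

*(a) If $H_{\theta,S}(\omega)\le h_0\,\omega^{-d/2}$ for $0<\omega\le1$, with $0<d<2$, then the regret against $\theta$ is at most $K(A,h_0,d)\,n^{d/(2+d)}$.*

*(b) If $H_{\theta,S}(\omega)\le\lambda\log(1/\omega)+h_0$ for $0<\omega\le1$, then it is at most*
$$\lambda\log n+(6\lambda+1)\log\log n+K(A,h_0,\lambda).$$

*The numbers $h_0$, $d$ and $\lambda$ may depend on $\theta$ and $S$, and are not known to the strategy.*

Proof: At any horizon $N$, the Bayes mixture has risk at most $(1+h_0)N^{d/(2+d)}$ in case (a), by taking $\omega=N^{-2/(2+d)}$. In case (b) its risk is at most $\lambda\log N+h_0+1$, by taking $\omega=1/N$. Apply Theorem 1 with $\kappa=\lceil\log_2n\rceil$ and the least admissible $N$, once with $\epsilon=1$ and once with $\epsilon=1/\log n$. Mix the two strategies equally. □

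Only the prior mass near the comparator enters, and the family need not be totally bounded. Part (b) preserves the leading coefficient of the risk bound at each parameter, with no regularity assumption on the model.

The Bayes mixture itself need not have these guarantees. Take $Y=\{0,1\}$, $p_\theta(1)=1/2+\theta$ for $0\le\theta\le1/4$, and $\pi([0,s])=e^{4-1/s}$. At $\theta=0$, part (a) holds with $d=1$ and gives regret $O(n^{1/3})$. On the sequence of $n\ge16$ zeros, the ratio of the Bayes mixture to $p_0$ is
$$\int(1-2\theta)^n\,d\pi\le e^{4-\sqrt n}+e^{-2\sqrt n},$$
so its regret is at least $\sqrt n-O(1)$.

Finally, in spite of Proposition 2, Theorem 1 applies to the densities of [1] through an auxiliary binary family. Let $\Theta$ be countable, and let $p_\theta\le\bar c$ be densities with respect to a probability measure $\nu$. Regard a point $x$ of the sample space as a context, which expert $\theta$ *accepts* with probability $p_\theta(x)/(2\bar c)$. Denote the minimax values of this binary family by $R^\flat$ and $C^\flat$.

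Draw $n'=\lceil4\bar cn\rceil$ contexts independently from $\nu$. With probability at least $1/2$ there are $n$ or more acceptances. Given this event, the first $n$ accepted points are i.i.d. with density $p_\theta$. The joint laws of the contexts and acceptances all lie below one measure of mass at most $\exp R^\flat_{n'}$. Mapping this measure to the first $n$ accepted points gives
$$\log\int\sup_\theta p_\theta(y^n)\,d\nu^n\le R^\flat_{n'}+\log2 .$$
If $|\log p_\theta-\log p_{\theta'}|\le s\le1$ everywhere, the corresponding binary distributions have divergence at most $3s^2$. A metric entropy of order $s^{-d}$ for this distance therefore gives $C^\flat_N=O(N^{d/(2+d)})$. For $d<2$, Corollary 2 then recovers the rate $n^{d/(2+d)}$ of [1].

Our strategies are defined by the backward recursion of Lemma 1, and we make no claim about their computational cost. We do not know whether the transfer can be made efficient when the given strategies are efficient.

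## 7. Appendix.

Proof of Lemma 7: Write $s=r/u_0$, $g=g_*=\min(s-1,1)$ and $\Phi=\phi(s)$. For $s\le e$ we have $\log s\le g$. For $s>e$ we have $\Phi=s(\log s-1)+1\ge\log s$. This proves (7).

For (8), we use two lower bounds on $\Phi$:
$$\Phi\ge(\sqrt s-1)^2,\qquad\Phi\ge g^2/3 .$$
The first follows from $\log s\ge2(1-s^{-1/2})$. The second follows from $\Phi\ge\phi(1+g)\ge g^2/2-g^3/6$ and $g\le1$.

Since $(1+g)^\eta\le1+\eta g$,
$$s^\alpha\ge(1+g)^\alpha\ge\frac{1+g}{1+\eta g}\ge(1+g)(1-\eta g)\ge1+\alpha g-g^2 .$$
Multiply by $a$ and use $as^\alpha=r^\alpha$. This gives
$$a+\alpha g\le r^\alpha+|g|\,|a-1|+ag^2\le r^\alpha+\frac{(a-1)^2}{La}+\Big(\frac L4+1\Big)ag^2 .$$
The left side of (8) is therefore at most
$$r^\alpha-1+\frac{2(a-1)^2}{La}+\Big(\frac{3L}4+3\Big)a\Phi. \tag{11}$$

To bound the middle term, note that $a\ge\delta$ implies $(a-1)^2/a\le(4/\delta)(\sqrt a-1)^2$. Further,
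$$(\sqrt a-1)^2\le2(r^{\alpha/2}-1)^2+2a(s^{\alpha/2}-1)^2\le2(\sqrt r-1)^2+2a\Phi .$$
Since $16/(L\delta)=\eta/2$, it follows that
$$\frac{2(a-1)^2}{La}\le\frac\eta2(\sqrt r-1)^2+\frac\eta2\,a\Phi. \tag{12}$$

To bound the first term, the inequality of the arithmetic and geometric means gives $r^\alpha\le(1-2\eta)r+2\eta\sqrt r$. Equivalently,
$$r^\alpha-1\le\alpha(r-1)-\eta(\sqrt r-1)^2 .$$
If $r\ne\rho$, then $r=\delta\le1/16$, and $r-\rho\le\eta/8\le\frac\eta2(\sqrt r-1)^2$. In all cases, therefore,
$$r^\alpha-1\le\alpha(\rho-1)-\frac\eta2(\sqrt r-1)^2. \tag{13}$$

Insert (12) and (13) into (11). The coefficient of $a\Phi$ is $3L/4+3+\eta/2$, which is at most $L$ because $L\ge1024$. This proves (8). □
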